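# Chance-Constrained Covering Problem with General Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance-constrained covering problem asks for a cheapest set of columns whose random contributions meet the demand of each row $i$ with probability at least $1-\epsilon_i$. We show that this problem is almost as easy to approximate as set cover when the coefficients of each row are independent and nonnegative, with arbitrary finitely supported distributions. Our outer-approximation algorithm leaves the demands unchanged, exceeds each risk level by a factor of at most $1+\eta$, and has ratio $O(\log\Delta+\log(1/\eta)+\log\log(1/\epsilon_{\min}))$. Here $\Delta$ is the largest number of rows met by a column. For fixed $\eta$ and $\epsilon_{\min}$ the ratio is $\ln\Delta+O(\ln\ln\Delta)$, whose leading term is optimal. For all but an inverse-polynomial fraction of risk levels, we obtain a logarithmic ratio with no violation. The main tool is a family of linear inequalities that certify approximate stochastic dominance between sums of independent random variables. The method also applies to set multicover with failures correlated through one common factor. Finally, we show that polylogarithmic ratios are out of reach with two factors, and also when exact feasibility is required on every instance.

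## 1. Introduction

The subject of this paper is the *chance-constrained covering problem* (CC-CP):

$$
\textbf{[CC-CP]}\qquad
\begin{aligned}
\nu^*:=\min_{x\in\{0,1\}^n}\quad&\textstyle\sum_{j\in[n]}c_jx_j\\
\text{s.t.}\quad&\textstyle\mathbb P\big[\sum_{j\in[n]}\tilde a_{ij}x_j\ge\tilde b_i\big]\ge1-\epsilon_i,\qquad i\in[m].
\end{aligned}
\tag{1}
$$

The costs $c_j$ are nonnegative and $\epsilon_i\in(0,1)$. The coefficients $\tilde a_{ij}$ and demands $\tilde b_i$ are nonnegative random variables, each given by a finite list of rational values and probabilities. Unless stated otherwise, the variables within a row are independent. Dependence between rows is unrestricted.

With Bernoulli coefficients and integer demands $k_i$, problem (1) is the chance-constrained set multicover problem (CC-SMCP) of Yao, Fan and Krokhmal (2024), without side constraints. That model describes facilities that either reach a target or fail to. Problem (1) also lets facilities have different capacities, suffer partial outages and face uncertain demand.

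For Bernoulli coefficients and $k_i=1$, taking logarithms makes each constraint linear, and the theory of deterministic covering applies. We ask what replaces this log-transformation in general, and how much dependence the replacement tolerates.

### 1.1. Literature review on chance-constrained optimization

Convex safe approximations (Nemirovski and Shapiro, 2006) guarantee feasibility but not cost. Sample approximation (Luedtke and Ahmed, 2008) needs at least about $1/\epsilon$ scenarios and leaves a hard problem to solve. For covering structures, Swamy (2011) and Xie and Ahmed (2020) obtain bicriteria guarantees by scaling a relaxation. Their results allow arbitrary dependence. However, a risk of $(1+\eta)\epsilon$ costs a factor of order $1/\eta$ in the objective, and the scenarios must be listed or sampled.

### 1.2. Literature review on chance-constrained combinatorial optimization

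Independent coefficients have been studied mostly in packing problems. Kleinberg, Rabani and Tardos (2000) use log-moment weights and split each variable into a truncated part and an exceptional part. We use both ideas. For one knapsack constraint with general distributions, Bhalgat, Goel and Khanna (2011) and Li and Yuan (2013) give approximation schemes that relax both capacity and risk. De (2018) and De, Khanna and White (2025) keep the capacity exact and relax the risk. These schemes are designed for a single row.

### 1.3. Literature review on covering problems

Deterministic covering programs admit ratio $O(\log\Delta)$ (Kolliopoulos and Young, 2005) through the knapsack-cover inequalities of Carr et al. (2000). Chekuri and Quanrud (2019) sharpen this to $\ln\Delta+\ln\ln\Delta+O(1)$; see also Chen, Harris and Srinivasan (2021). Improving the leading term by a constant factor is NP-hard already for set cover (Trevisan, 2001).

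For random demands and a deterministic matrix, see Agrawal, Saberi and Ye (2008) and Swamy (2011). For random matrices, the log-transformation appears in Fischetti and Monaci (2012) and Ahmed and Papageorgiou (2013). Yao et al. (2024) treat $k_i>1$ by inclusion–exclusion. Their method is exact but may need exponentially many terms. They leave structured positive dependence as an open direction.

### 1.4. Contributions

1. We construct linear weights that certify approximate first-order stochastic dominance between sums of independent nonnegative variables (Theorem 1). They yield valid inequalities for (1).
2. We obtain the approximation ratio stated in the abstract (Theorem 2). It does not depend on the distributions, the demands or $n$. We know of no earlier guarantee for (1) with logarithmic dependence on $1/\eta$.
3. We remove the violation for almost all risk levels (Theorem 3), and extend the guarantee to CC-SMCP with one monotone common factor (Theorem 4).
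4. We show that the term $\log(1/\eta)$ is nearly tight for row-wise relaxations (Theorem 5). Worst-case exact feasibility and a second common factor each rule out polylogarithmic ratios (Theorem 6).

Section 2 develops the inequalities and the algorithm. Section 3 gives two extensions, Section 4 gives lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Deterministic Relaxations and Solution Approach

We identify subsets of $[n]$ with binary vectors. Table 1 collects the notation.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $f(S)$ | $\sum_{j\in S}f_j$, for a vector $f$ |
| $q_i(S)$ | Failure probability $\mathbb P[\sum_{j\in S}\tilde a_{ij}<\tilde b_i]$ |
| $X_i$ | $\{S:q_i(S)\le\epsilon_i\}$ |
| $\eta$-feasible | $q_i(S)\le(1+\eta)\epsilon_i$ for all $i$, where $0<\eta\le1$ |
| $\nu_{LP}$ | $\min\{c^\top x:x\in\bigcap_i\operatorname{conv}X_i\}$, a lower bound on $\nu^*$ |
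| $N_i$ | Columns $j$ for which $\tilde a_{ij}$ is not identically zero |
| $\Delta$ | Largest number of sets $N_i$ containing one column, taken to be at least 1 |

### 2.1. Dominance inequalities

Fix a row and drop its index. Put $Y_S=\sum_{j\in S}\tilde a_j$ and $F_S(t)=\mathbb P[Y_S<t]$.

A *test* is a vector $f\in[0,1]^n$ with a *budget* $\beta\ge0$. It is *light* for a set $R$ if $f(R)\le\beta$, and *heavy* otherwise. Given a finite family of tests, define

$$
w^R_j:=\max\{f_j: f\text{ is light for }R\},\qquad\max\varnothing:=0 .
$$

Thus $w^R_j$ is large when column $j$ supplies something of which $R$ has little.

A *chain* is a set of tests with a common budget whose vectors are totally ordered coordinatewise. A family has *width at most* $\omega$ if it is a union of chains whose budgets $\beta_1,\dots,\beta_K$ satisfy $\sum_k(1+\beta_k)\le\omega$.

Our family has two parameters, $L\in\{4,16,64,\dots\}$ and $M\in\{1,2,4,\dots\}$. Let $V$ be a nonempty finite set of positive rationals containing all positive values of the coefficients. Let $\lambda_{\min}$ be the largest power of two that is at most $1/(n\max V)$. Let $\lambda_{\max}$ be the smallest power of two that is at least $2M/\min V$. Let $\Lambda$ be the set of powers of two in $[\lambda_{\min},\lambda_{\max}]$.

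Define $\psi_j(\lambda)=-\ln\mathbb Ee^{-\lambda\tilde a_j}$. For $\lambda\in\Lambda$, fix rationals $\phi_j(\lambda)\in[\psi_j(\lambda),2\psi_j(\lambda)]$ that are nondecreasing in $\lambda$. Put $L_d=L/d+2$. Table 2 lists the tests.

**Table 2. The tests of one row**

| Type | Entry $f_j$ | Indices | Budget |
|---|---|---|---|
| T1 | $\min\{1,\phi_j(\lambda)/h\}$ | $h\in\{1,2,4,\dots,M\}$, $\lambda\in\Lambda$ | $16$ |
| T2 | $\min\{1,2\,\mathbb E\min(\lambda\tilde a_j,1)\}$ | $\lambda\in\Lambda$ | $12L$ |
| T3 | $\frac1d\min\{1,2^\ell\,\mathbb P[\tilde a_j\ge v]\}$ | $d\in\{1,4,16,\dots,L\}$, $\ell\in\{0,\dots,L_d\}$, $v\in V$ | $16\sqrt d$ |

The three types control the lower tail of a sum, its bulk, and its rare large terms.

**Theorem 1.** *These tests can be constructed in time polynomial in the input size, $L$ and $\log M$. Their width is at most $166L+17\log_2M$. For all $R,S\subseteq[n]$ with $w^R(S)<1$,*

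$$
F_R(t)\le(1+40\cdot2^{-L})\,F_S(t)+e^{-M}\qquad\text{for every }t\in\mathbb R. \tag{2}
$$

Both sides of (2) are evaluated at the same $t$, which is why the demands need no relaxation. General tail estimates, such as those of Hitczenko and Montgomery-Smith (2001), lose a constant factor in $t$.

**Remark 1 (Relation to the log-transformation).** For Bernoulli coefficients, $\psi_j(\lambda)\to-\ln(1-p_j)$ as $\lambda\to\infty$. The classical weights are therefore a limiting case of T1.

From now on, take the smallest admissible $L$ and $M$ with

$$
40\cdot2^{-L}\le\eta/4,\qquad e^{-M}\le\eta\epsilon/4. \tag{3}
$$

**Proposition 1.** *If $A$ and $R$ are disjoint and $q(A\cup R)>(1+\eta/2)\epsilon$, then*

$$
\textstyle\sum_{j\notin A}w^R_jx_j\ge1 \tag{4}
$$

*is valid for $\operatorname{conv}X$.*

### 2.2. Outer approximations

We will round a fractional point $x$ to a random set $R$. If $R$ fails, we want (4) to cut off $x$. Since $w^R$ depends on $R$, a Chernoff bound for a fixed vector does not show this. The next lemma does.

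**Lemma 1.** *Consider a family of width at most $\omega$. Let $R$ contain each $j$ independently with probability $y_j$. For $s\in(0,1)$ and $a\ge0$,*

$$
\mathbb P\big[y^\top w^R\ge a\big]\le s^{-\omega}e^{-(1-s)^2a}.
$$

The lemma is a weighted relative of Tukey's (1947) bounds for tolerance regions. It makes the width enter our ratio as an additive term rather than as a factor.

Put

$$
W:=\ln(e/\eta)+\ln\ln(e/\epsilon_{\min}).
$$

By (3), there is an integer $\omega=\Theta(W)$ that bounds the width in every row. Set

$$
s=\frac1{\lceil2+(\ln\Delta)/\omega\rceil},\qquad
\alpha=\left\lceil\frac{\ln\Delta+(\omega+1)\ln(1/s)}{(1-s)^3}\right\rceil .
$$

Write $w^{i,R}$ for the weights of row $i$; they vanish outside $N_i$. Let $\hat q_i$ be an estimate with $q_i\le\hat q_i\le(1+\eta/4)q_i$ (Appendix A.2).

Algorithm 1 follows Carr et al. (2000) in fixing the large coordinates and separating only the inequalities needed for rounding. It repairs rows individually, as in the alteration method used by Chekuri and Quanrud (2019).

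> **Algorithm 1: Outer approximation with dominance inequalities**
>
> 1. Start with $U=0$ and no cuts.
> 2. Let $P$ be the set of $x\in[0,1]^n$ satisfying $c^\top x\le U$ and all cuts.
>    - If $P$ is empty and $U\ge c([n])$, report infeasibility.
>    - If $P$ is empty and $U<c([n])$, raise $U$ and repeat this step. The first raise is to the smallest positive cost. Later raises multiply $U$ by $1+s$.
>    - Otherwise, let $x$ be the point of $P$ of least Euclidean norm, and put $A=\{j:\alpha x_j\ge1\}$.
> 3. Draw $R\subseteq[n]\setminus A$, including each $j$ independently with probability $\alpha x_j$. For each row $i$, put $R_i=R\cap N_i$. While $\sum_{j\notin A}w^{i,R_i}_jx_j>1-s$, redraw $R_i\subseteq N_i\setminus A$ with the same probabilities.
> 4. If $\hat q_i(A\cup R_i)>(1+\eta)\epsilon_i$ for some $i$, add the cut $\sum_{j\notin A}w^{i,R_i}_jx_j\ge1$ and go to Step 2.
> 5. Put $S=A\cup\bigcup_iR_i$. If $c(S)\le(1+3s)\alpha U$, return $S$. Otherwise go to Step 3.

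**Theorem 2.** *Algorithm 1 runs in expected time polynomial in the input size and $1/\eta$. It either correctly reports that (1) is infeasible, or returns an $\eta$-feasible set $S$ with*

$$
c(S)\le\Big(\ln\Delta+O\Big(W\ln\Big(2+\frac{\ln\Delta}W\Big)\Big)\Big)\,\nu_{LP}. \tag{5}
$$

*In particular, the ratio is $O(\ln\Delta+W)$, and it is $(1+o(1))\ln\Delta$ when $W=o(\ln\Delta)$.*

Set cover is the case of deterministic binary coefficients and unit demands, with $\epsilon_i=1/4$ and $\eta=1$. Hence the leading term is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2 (Several thresholds).** The tests do not involve the demand. Any number of chance constraints on the same sum therefore count as one row in $\Delta$: use their smallest risk level in (3) and check each of them in Step 4. This includes probabilistic envelope constraints (Xu, Caramanis and Mannor, 2012) with finitely many levels.

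## 3. Two Extensions

### 3.1. Exact feasibility for almost all risk levels

Luedtke and Ahmed (2008) and Yao et al. (2024) perturb the risk levels slightly to avoid degenerate cases in sample approximation. Here a perturbation removes the violation. The argument needs an inverse-polynomial $\eta$, so it relies on the logarithmic dependence in (5).

**Theorem 3.** *Fix all data except the risk levels. Let $\bar\epsilon\in(0,1)^m$ and $\gamma,\delta\in(0,1/2]$. The box $\prod_i[(1-\gamma)\bar\epsilon_i,\bar\epsilon_i]$ contains an exceptional set, which is a finite union of boxes and has relative volume at most $\delta$, such that the following holds. For every other rational $\epsilon$ in the box for which (1) is feasible, one can find an exactly feasible solution of cost at most*

$$
O\Big(\ln\frac{mn}{\gamma\delta}+\ln\ln\frac e{\bar\epsilon_{\min}}\Big)\,\nu^*
$$

*in expected time polynomial in the input size, $1/\gamma$ and $1/\delta$. Here $\nu^*$ is the optimum at the same risk levels $\epsilon$.*

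### 3.2. Set multicover with correlated failures

In the *monotone one-factor model* of CC-SMCP, row $i$ has a random factor $Z_i$ with finitely many listed real values. Given $Z_i=z$, the coefficients are independent Bernoulli variables with means $p_{ij}(z)$. Each $p_{ij}$ is an arbitrary nondecreasing function. For example, $-Z_i$ may be the severity of a storm to which each facility responds differently. The model includes comonotone failures and discretized one-factor Gaussian models with nonnegative loadings.

**Theorem 4.** *For CC-SMCP in the monotone one-factor model, Algorithm 1 with a modified family of tests satisfies Theorem 2 with*

$$
W=\ln(en/\eta)+\big(\ln\ln(e/\epsilon_{\min})\big)^2 .
$$

*Theorem 3 holds with its $\ln\ln$ term squared. Neither ratio depends on the number of values of the factors.*

## 4. Lower Bounds

The term $\ln(1/\eta)$ in (5) is nearly tight, even if the convex hull of every row is known.

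**Theorem 5.** *For a sequence $\eta\to0$ there are feasible instances with $\epsilon_i\in[1/4,1/2]$ and $\ln\Delta=O(\ln\ln(1/\eta))$ in which every $\eta$-feasible set has cost*

$$
\Omega\Big(\frac{\ln(1/\eta)}{(\ln\ln(1/\eta))^2}\Big)\,\nu_{LP}.
$$

The next theorem applies to all algorithms. It shows that Theorem 3 needs its exceptional set and that Theorem 4 does not extend to two factors.

**Theorem 6.** *Assume that NP has no randomized quasi-polynomial-time algorithms. Fix $\kappa\in(0,1)$, and let $I$ denote the input size. No randomized polynomial-time algorithm can always find either of the following at cost at most $2^{(\log I)^{1-\kappa}}\nu^*$:*

*(a) an exactly feasible solution of (1), even if each coefficient takes at most two values, and all coefficient and demand values are polynomially bounded integers;*

*(b) a $(1/I)$-feasible solution of CC-SMCP with $k_i=2$ and $\epsilon_i\ge1/2$, when the coefficients are conditionally independent given two independent factors, and their means are nondecreasing in both.*

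## 5. Conclusion

Dominance inequalities play the role of the log-transformation for arbitrary independent nonnegative coefficients. With a small tolerance in the risk, or a small perturbation of it, they give logarithmic approximation ratios. For set multicover, this remains true with one monotone common factor and fails with two.

We do not know whether the term $\ln\ln(1/\epsilon_{\min})$ is necessary. Joint chance constraints, side constraints and the computational performance of (4) are not addressed here.

---

# Supplementary Materials

## Appendix A. Preliminaries

### A.1. Harris's inequality

**Lemma A.1 (Harris, 1960).** *Let $f$ and $g$ be bounded functions of finitely many independent real random variables. If $f$ is nondecreasing and $g$ is nonincreasing in every variable, then $\mathbb E[fg]\le\mathbb Ef\cdot\mathbb Eg$.*

### A.2. Evaluating failure probabilities

**Lemma A.2 (cf. Li and Shi, 2014).** *A number $\hat q(S)\in[q(S),(1+\eta/4)q(S)]$ can be computed in time polynomial in the input size and $1/\eta$.*

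*Proof.* Start from $F_\varnothing$ and convolve with one coefficient at a time. After each convolution, round the function values up to $O(\log(2n/\eta))$ significant bits, with relative error at most $\eta/(8n)$. Each function is monotone, and its nonzero values are at least a product of input probabilities. It therefore has polynomially many steps. The accumulated error factor is at most $e^{\eta/8}\le1+\eta/4$. Finally, average over $\tilde b$. ∎

### A.3. Label cover

**Lemma A.3 (Arora et al., 1998; Raz, 1998).** *There is a constant $c_0>0$ with the following property. For every $k\ge1$, a 3SAT formula of size $N$ can be converted in time $N^{O(k)}$ into a bipartite graph, a set of $\sigma=2^{O(k)}$ labels, and a nonempty set of allowed label pairs for each edge. If the formula is satisfiable, some labeling of the vertices satisfies every edge. Otherwise, every labeling satisfies at most a $2^{-c_0k}$ fraction of the edges.*

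## Appendix B. Proofs

### B.1. Proof of Theorem 1

Fix $R$ and $S$ with $w^R(S)<1$. Light and heavy refer to $R$. Every light test $f$ has $f(S)<1$. In particular, the outer minimum in a light test of type T1 or T2 never equals 1 on $S$.

We prove one lemma for each type of test.

**Lemma B.1 (Lower tail).** *If $F_S(t)<e^{-2}$, then $F_R(t)\le\max\{F_S(t),e^{-M}\}$.*

*Proof.* For each $h\in\{1,2,4,\dots,M\}$ we find $\tau_h\ge0$ such that

$$
F_S(t)\ge e^{-2h}\ \text{ for }t>\tau_h,\qquad F_R(t)\le e^{-4h}\ \text{ for }t\le\tau_h. \tag{B.1}
$$

The T1 test $(h,\lambda_{\min})$ is light, since its entries sum to at most $2n\lambda_{\min}\max V\le2$. Let $\lambda$ be the largest grid point for which $(h,\lambda)$ is light, and put $\tau=2h/\lambda$. Then $\sum_{j\in S}\psi_j(\lambda)<h$, so

$$
e^{-h}<\mathbb Ee^{-\lambda Y_S}\le F_S(\tau)+e^{-2h}.
$$

Since $e^h\ge2$, this gives $F_S(\tau)\ge e^{-2h}$.

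If $\lambda=\lambda_{\max}$, then $\tau\le\min V$ and $F_S(\tau)=\mathbb P[Y_S=0]$. In this case (B.1) holds with $\tau_h=0$.

Otherwise $(h,2\lambda)$ is heavy, so $\sum_{j\in R}\psi_j(2\lambda)>8h$. Markov's inequality gives $F_R(\tau)\le e^{2\lambda\tau-8h}=e^{-4h}$. Thus (B.1) holds with $\tau_h=\tau$.

Now suppose $F_S(t)<e^{-2}$. Then $t\le\tau_1$. Take the largest $h$ with $t\le\tau_h$. If $h=M$, then $F_R(t)\le e^{-M}$. Otherwise $t>\tau_{2h}$, and (B.1) gives $F_R(t)\le e^{-4h}\le F_S(t)$. ∎

**Lemma B.2 (Truncated sums).** *There is $\theta\ge0$ such that $\sum_{j\in S}\mathbb P[\tilde a_j>\theta]<1/2$ and*

$$
\mathbb P\Big[\sum_{j\in S}\min(\tilde a_j,\theta)>L\theta\Big]\le2\cdot2^{-L},\qquad
\mathbb P\Big[\sum_{j\in R}\min(\tilde a_j,\theta)<L\theta\Big]\le2^{-L}.
$$

*Proof.* The T2 test at $\lambda_{\min}$ is light. Let $\lambda$ be the largest grid point whose T2 test is light, and put $u_j=\min(\lambda\tilde a_j,1)$. Then $\mathbb Eu(S)<1/2$.

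If $\lambda=\lambda_{\max}$, then $u_j$ is the indicator of $\tilde a_j>0$, and $\theta=0$ works.

Otherwise take $\theta=1/\lambda$. The first claim follows from $\mathbb P[\tilde a_j>\theta]\le\mathbb Eu_j$. The test at $2\lambda$ is heavy and its entries are at most $4\,\mathbb Eu_j$, so $\mathbb Eu(R)>3L$. On $[0,1]$ we have $2^u\le1+u$ and $2^{-u}\le1-u/2$. Markov's inequality therefore gives

$$
\mathbb P[u(S)>L]\le2^{-L}e^{1/2},\qquad\mathbb P[u(R)<L]\le2^Le^{-3L/2}\le2^{-L}.\qquad∎
$$

For a set $Q$, write $Y^+_Q=\sum_{j\in Q}(\tilde a_j-\theta)^+$.

**Lemma B.3 (Large terms).** *Let $\theta\ge0$ satisfy $\sum_{j\in S}\mathbb P[\tilde a_j>\theta]<1/2$. Then for all $t$,*

$$
\mathbb P[Y^+_S\ge t]\le\mathbb P[Y^+_R\ge t]+2\cdot2^{-L}.
$$

*Proof.* The claim concerns only distributions, so we use separate copies of the variables for $R$ and $S$. We build a coupling that, with high probability, matches each term of $S$ above $\theta$ to a distinct term of $R$ that is at least as large.

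*Step 1: thresholds.* Let $t_{d,\ell}$ be the largest $v\in V$ for which the T3 test $(d,\ell,v)$ is heavy, or 0 if there is none. If $t_{d,\ell}>0$, heaviness means

$$
\sum_{j\in R}\min\{2^{-\ell},\mathbb P[\tilde a_j\ge t_{d,\ell}]\}>16\,d^{3/2}2^{-\ell}. \tag{B.2}
$$

The test at the next larger value of $V$, if there is one, is light. Hence in all cases

$$
w^R_j\ge\tfrac1d\min\{1,2^\ell\,\mathbb P[\tilde a_j>t_{d,\ell}]\}.
$$

Call $j\in S$ *$d$-regular* if $\mathbb P[\tilde a_j>t_{d,\ell}]<2^{-\ell}$ for all $\ell\le L_d$. Every other column of $S$ has weight at least $1/d$. So fewer than $d$ columns of $S$ fail to be $d$-regular. Moreover, $w^R(S)<1$ gives

$$
\sum_{j\in S\ \ d\text{-regular}}\mathbb P[\tilde a_j>t_{d,\ell}]<d\,2^{-\ell}. \tag{B.3}
$$

*Step 2: classes.* A *jump* is a pair $(j,v)\in S\times V$ with $v>\theta$. It *occurs* if $\tilde a_j=v$. It is *$d$-admissible* if $j$ is $d$-regular and $v\le t_{d,L_d}$. Its *class* is the largest $d\in\{1,4,\dots,L\}$ for which it is $d$-admissible, if such a $d$ exists.

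Let $G$ be the event that both of the following hold:

- fewer than $L$ jumps occur;
- for each $d$, fewer than $d$ of the $d$-regular columns have $\tilde a_j>t_{d,L_d}$.

If independent events have total probability $\mu$, at least $d$ of them occur with probability at most $\mu^d/d!\le(e\mu/d)^d$. By the hypothesis on $\theta$ and (B.3),

$$
\mathbb P[G^c]\le\frac{2^{-L}}{L!}+2^{-L}\sum_{d=1,4,16,\dots}(e/4)^d\le2\cdot2^{-L}.
$$

On $G$, every occurring jump is 1-admissible, so it has a class. If $d<L$, a jump of class at most $d$ is not $4d$-admissible. Fewer than $4d$ occurring jumps come from columns that are not $4d$-regular. On $G$, fewer than $4d$ others exceed $t_{4d,L_{4d}}$. The case $d=L$ is covered by the first condition of $G$. Thus, for every $d$,

$$
\text{on }G,\text{ fewer than }8d\text{ jumps of class at most }d\text{ occur.} \tag{B.4}
$$

*Step 3: two processes.* Choose disjoint time intervals $J_1,J_4,\dots,J_L\subset[0,1]$, in this order, where $J_d$ has length $1/(2\sqrt d)$.

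For $S$, reveal each occurring jump of class $d$ at an independent uniform time in $J_d$. The set of revealed jumps is a finite-state Markov process with time-dependent rates. A column is never revealed with probability at least $\mathbb P[\tilde a_j\le\theta]>1/2$. So during $J_d$, a column $j$ not yet revealed reveals a class-$d$ jump $(j,v)$ at rate at most $4\sqrt d\,\mathbb P[\tilde a_j=v]$.

For $R$, give each pair $(j,v)\in R\times V$ an independent Poisson clock of rate $\mathbb P[\tilde a_j=v]$. Let $\hat a_j$ be the largest $v$ whose clock rings by time 1, or 0 if none does. The $\hat a_j$ are independent, and

$$
\mathbb P[\hat a_j\ge v]=1-e^{-\mathbb P[\tilde a_j\ge v]}\le\mathbb P[\tilde a_j\ge v].
$$

Therefore $\hat Y:=\sum_{j\in R}(\hat a_j-\theta)^+$ is stochastically dominated by $Y^+_R$.

*Step 4: comparison of rates.* Fix a time in $J_d$, a set $T\subseteq R$ with $|T|<8d$, and $v\in V$. We claim that the total rate of revealing values at least $v$ is at most the total rate of the clocks of $R\setminus T$ with values at least $v$.

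If $v>t_{d,L_d}$, the first rate is zero. Otherwise, let $\ell$ be the smallest index with $v\le t_{d,\ell}$. The class-$d$ jumps with values at least $v$ have total probability at most $2d\,2^{-\ell}$. For $\ell\ge1$ this follows from (B.3) at $\ell-1$, and for $\ell=0$ from the hypothesis on $\theta$. So the first rate is at most $8d^{3/2}2^{-\ell}$. By (B.2), the second rate is at least

$$
(16d^{3/2}-|T|)\,2^{-\ell}\ge8d^{3/2}2^{-\ell}.
$$

This proves the claim.

*Step 5: coupling.* Run the two processes jointly, and maintain a set $T\subseteq R$ of used columns, initially empty.

At a time in $J_d$ with $|T|<8d$, assign the rate of each possible reveal to clocks of $R\setminus T$ of equal or larger value, without exceeding any clock's rate. By Step 4, a greedy assignment from the largest value downward succeeds. A reveal and a clock fire together at the rate assigned to the pair, and the clock's column then joins $T$. Each clock also rings alone at its unassigned rate. At all other times and states, the two processes move independently.

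Each process keeps its own transition rates in every joint state, so each has its original law. At time 1, draw the unrevealed variables of $S$ from their conditional distributions. The variables of $S$ then have their original joint law.

The size of $T$ never exceeds the number of revealed jumps. By (B.4), on $G$ we have $|T|<8d$ throughout $J_d$. So on $G$, every occurring jump $(j,v)$ is matched to a distinct $j'\in R$ with $\hat a_{j'}\ge v$. Hence $Y^+_S\le\hat Y$ on $G$, and the lemma follows. ∎

*Proof (of Theorem 1).* Take $\theta$ from Lemma B.2. Since $\tilde a_j=\min(\tilde a_j,\theta)+(\tilde a_j-\theta)^+$, Lemmas B.2 and B.3 give

$$
\begin{aligned}
\mathbb P[Y_S\ge t]&\le\mathbb P[Y^+_S\ge t-L\theta]+2\cdot2^{-L}\\
&\le\mathbb P[Y^+_R\ge t-L\theta]+4\cdot2^{-L}\le\mathbb P[Y_R\ge t]+5\cdot2^{-L}.
\end{aligned}
$$

Equivalently,

$$
F_R(t)\le F_S(t)+5\cdot2^{-L}. \tag{B.5}
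$$

If $F_S(t)\ge e^{-2}$, this implies (2), because $5e^2<40$. Otherwise Lemma B.1 implies (2).

For the width, T1 is one chain for each $h$, T2 is one chain, and T3 is one chain for each $(d,\ell)$. Type T3 contributes

$$
\sum_d(L/d+3)(1+16\sqrt d)\le68L\sum_dd^{-1/2}\le136L.
$$

Adding $17(1+\log_2M)$ for T1 and $1+12L$ for T2 gives the stated bound.

The number of tests is polynomial. It remains to compute $\phi_j$. Let $v_0$ be the least value of $\tilde a_j$, so that $\psi_j(\lambda)=\lambda v_0-\ln\mathbb Ee^{-\lambda(\tilde a_j-v_0)}$. The expectation is at least $\mathbb P[\tilde a_j=v_0]$. Unless $\tilde a_j\equiv0$, we also have $\psi_j(\lambda)\ge\frac12\mathbb E\min(\lambda\tilde a_j,1)>0$. Polynomially many bits of precision therefore give a value in $[\psi_j,2\psi_j]$. Taking running maxima in $\lambda$ enforces monotonicity and preserves these bounds. ∎

### B.2. Proof of Proposition 1

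Suppose that $S^*\in X$ violates (4). Then $S=S^*\setminus A$ has $w^R(S)<1$. The residual demand $\tilde b-Y_A$ is independent of $Y_R$ and of $Y_S$. By (2) and (3),

$$
\begin{aligned}
q(A\cup R)=\mathbb EF_R(\tilde b-Y_A)&\le(1+\eta/4)\,\mathbb EF_S(\tilde b-Y_A)+\eta\epsilon/4\\
&=(1+\eta/4)\,q(A\cup S^*)+\eta\epsilon/4\le(1+\eta/2)\epsilon .
\end{aligned}
$$

This contradicts the hypothesis. ∎

### B.3. Proof of Lemma 1

Write $|v|$ for the sum of the entries of a nonnegative vector $v$.

**Lemma B.4.** *Let $E_1,\dots,E_n$ be independent exponential variables of mean 1. Consider $K$ finite totally ordered sets of vectors in $\mathbb R^n_+$, each containing 0. Let $v^*$ be the coordinatewise maximum of all their members $v$ with $v\le E$. Then $\mathbb Ee^{\zeta|v^*|}\le(1-\zeta)^{-K}$ for $\zeta\in(0,1)$.*

*Proof.* We use induction on $K$; for $K=0$ we have $v^*=0$. List the distinct members of the first set as $0=v^0\le\dots\le v^r$. Let $H$ be the largest $k$ with $v^k\le E$. Since $\mathbb P[H\ge k]=e^{-|v^k|}$, the variable $|v^H|$ is stochastically dominated by an exponential variable of mean 1. Thus $\mathbb Ee^{\zeta|v^H|}\le(1-\zeta)^{-1}$.

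Condition on $E\ge v^k$. Then $E'=E-v^k$ again has independent exponential entries. Replace each member $v$ of the other $K-1$ sets by $(v-v^k)^+$. Let $v'$ be the maximum of those shifted vectors that are at most $E'$. On the event $H=k$ we have $v^*=v^k+v'$.

The quantity $|v'|$ is nondecreasing in $E'$, and the indicator of $H=k$ is nonincreasing in $E'$. By Lemma A.1 and the induction hypothesis,

$$
\mathbb E\big[e^{\zeta|v^*|}\mid H=k\big]\le e^{\zeta|v^k|}(1-\zeta)^{-(K-1)}.
$$

Averaging over $H$ completes the induction. ∎

*Proof (of Lemma 1).* Let the family consist of $K$ chains with total budget $B$, where $K+B\le\omega$. The vector $w^R$ is at most the sum of the largest light tests of the chains. Hence $w^R(R)\le B$.

Realize $R$ as $\{j:\xi_j<y_j\}$, where the $\xi_j$ are independent and uniform on $(0,1)$. Put $E_j=-\ln(1-\xi_j)\ge\xi_j$. Define $v^*$ as in Lemma B.4, from the vectors $((1-s)y_jf_j)_{j\in[n]}$ as $f$ ranges over each chain, together with 0.

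Let $\mathcal E$ be the event that $\xi_j\ge(1-s)y_jw^R_j$ for all $j$. Since $1-(1-s)w\ge s^w$ on $[0,1]$,

$$
\mathbb P[\mathcal E\mid R]=\prod_{j\in R}\big(1-(1-s)w^R_j\big)\ge s^B.
$$

On $\mathcal E$, the scaled vector of every light test is at most $E$, so $|v^*|\ge(1-s)y^\top w^R$. Lemma B.4 with $\zeta=1-s$ and Markov's inequality give

$$
s^B\,\mathbb P[y^\top w^R\ge a]\le\mathbb P\big[|v^*|\ge(1-s)a\big]\le s^{-K}e^{-(1-s)^2a}.\qquad∎
$$

### B.4. Proof of Theorem 2

*Correctness.* When Step 4 adds a cut,

$$
q_i(A\cup R_i)>\frac{1+\eta}{1+\eta/4}\,\epsilon_i\ge(1+\eta/2)\epsilon_i .
$$

So the cut is valid by Proposition 1. An empty $P$ therefore implies $\nu_{LP}>U$, and a report of infeasibility is correct. A returned set contains each $A\cup R_i$, so it is $\eta$-feasible.

*Cost.* If $\nu_{LP}>0$, some row cannot be satisfied by the zero-cost columns. Then $\nu_{LP}$ is at least the smallest positive cost. Consequently $U\le(1+s)\nu_{LP}$ throughout, and the ratio is at most

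$$
(1+s)(1+3s)\alpha\le(1+O(s))\big(\ln\Delta+(\omega+1)\ln(1/s)+1\big).
$$

Since $s\ln\Delta\le\omega$ and $s\le1/2$, this is $\ln\Delta+O(\omega\ln(1/s))$, which gives (5).

*One execution of Step 3.* Apply Lemma 1 with $a=(1-s)\alpha$, and with $y_j=\alpha x_j$ on $N_i\setminus A$ and $y_j=0$ elsewhere. Each draw of $R_i$ is rejected with probability at most

$$
s^{-\omega}e^{-(1-s)^3\alpha}\le s/\Delta .
$$

So row $i$ makes at most $2s/\Delta$ redraws in expectation. Each redraw is independent of the decision to make it, and has expected cost at most $\alpha\sum_{j\in N_i}c_jx_j$. Also $c(A)+\mathbb Ec(R)\le\alpha c^\top x$.

Every column lies in at most $\Delta$ sets $N_i$, so

$$
\mathbb E\,c\big(A\cup\textstyle\bigcup_iR_i\big)\le(1+2s)\alpha U.
$$

By Markov's inequality, each execution of Step 3 leads to a cut or to termination with probability at least $s/(1+3s)$.

*Number of cuts.* Fix $U$, and let $x$ and $x'$ be consecutive least-norm points. The cut added between them has coefficients in $[0,1]$ and is violated by $x$ by at least $s$. Thus $\|x'-x\|^2\ge s^2/n$. Since $x'$ lies in the polytope over which $x$ has least norm,

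$$
\|x'\|^2\ge\|x\|^2+\|x'-x\|^2 .
$$

Squared norms are at most $n$, so at most $n^2/s^2+1$ cuts are added for each $U$.

The number of values of $U$ is polynomial. All cut coefficients come from the fixed tests, so they have polynomial length. Each least-norm point is found in polynomial time by convex quadratic programming (Kozlov, Tarasov and Khachiyan, 1980). With Lemma A.2, this proves the time bound. ∎

### B.5. Proof of Theorem 3

Write $\nu^*(\epsilon)$ for the optimum at risk levels $\epsilon$. A positive finite optimum lies in $[c_j,nc_j]$, where $j$ is the most expensive selected column. So $\lfloor\log_2\nu^*(\epsilon)\rfloor$ takes at most $n(\log_2n+2)+2\le4n^2$ values, including $\pm\infty$. Let $\chi(\epsilon)\in\{1,\dots,4n^2\}$ be the rank of this value.

Put $\eta=\gamma\delta/(4mn^2)$ and $\epsilon'=\epsilon-\eta\bar\epsilon$. Then $\epsilon'\ge\bar\epsilon/4$ and $\chi(\epsilon')\ge\chi(\epsilon)$. If $\epsilon$ is uniform on the box, the laws of $\epsilon$ and $\epsilon'$ are within total variation distance $m\eta/\gamma$. Hence

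$$
\mathbb P[\chi(\epsilon')\ne\chi(\epsilon)]\le\mathbb E\chi(\epsilon')-\mathbb E\chi(\epsilon)\le4n^2m\eta/\gamma=\delta .
$$

Call $\epsilon$ exceptional if $\chi(\epsilon')\ne\chi(\epsilon)$. These points form a finite union of boxes, because $\nu^*(\epsilon)$ is determined by comparing each $\epsilon_i$ with the finitely many numbers $q_i(S)$.

At every other point, $\nu^*(\epsilon')\le2\nu^*(\epsilon)$. Run Algorithm 1 with risk levels $\epsilon'$ and tolerance $\eta$. Its output satisfies $q_i(S)\le(1+\eta)\epsilon'_i\le\epsilon_i$, and Theorem 2 bounds its cost. ∎

### B.6. Proof of Theorem 4

Fix a row, take $V=\{1\}$, and choose $L$ and $M$ by (3). For each factor value $z$, form the following tests from the conditional distributions: all tests of types T1 and T3, and the T2 test at $\lambda_{\max}$. The last of these has entries $\min\{1,2p_j(z)\}$. The family is the union over all $z$.

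For $\lambda\le1$, take $\phi_j(\lambda)=\lambda p_j(z)$. This is permitted because $\lambda p_j(z)/2\le\psi_j(\lambda)\le\lambda p_j(z)$. For $\lambda>1$, make $\phi_j(\lambda)$ nondecreasing in $z$ by taking running maxima. Lemma B.1 does not use monotonicity in $\lambda$.

*Width.* Every test is nondecreasing in $z$. So we obtain:

- one chain for each $(d,\ell)$ in T3;
- one chain for T2;
- one chain for each $(h,\lambda)$ in T1 with $\lambda>1$;
- one chain for each value of $\lambda/h$ with $\lambda\le1$, since these T1 tests have entries $(\lambda/h)p_j(z)$.

The width is $O(L+\log(nM)+\log^2(2M))=O(W)$.

*Dominance.* Suppose $w^R(S)<1$, and condition on a factor value $z$. The vector $w^R$ is at least every light test belonging to $z$. Lemmas B.1 and B.3 use only tests of types T1 and T3, so they apply. It remains to prove (B.5). Put $\mu_Q=\sum_{j\in Q}p_j(z)$.

If the T2 test is light, then $\mu_S<1/2$. Lemma B.3 with $\theta=0$ gives (B.5).

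If it is heavy, then $\mu_R>6L$. Let $\lambda\le1$ be the largest grid point with $\lambda\mu_R\le16$. The T1 test $(1,\lambda)$ is light, so $\mu_S<1/\lambda$. Either $\lambda=1$ or $1/\lambda<\mu_R/8$. In both cases $\mu_S<\mu_R/6$. For independent copies of the two sums,

$$
\mathbb P[Y_S>Y_R]\le\mathbb E2^{Y_S}\cdot\mathbb E2^{-Y_R}\le e^{\mu_S-\mu_R/2}\le e^{-2L},
$$

which again gives (B.5).

Thus (2) holds conditionally on every $z$. Averaging over $z$ in Appendix B.2 proves Proposition 1 for this model. Failure probabilities can be estimated separately for each $z$. The proofs of Theorems 2 and 3 now apply with the new width. ∎

### B.7. Proof of Theorem 5

For $d\ge2$, let $r=2^d$ and $m=n=dr$. All costs are 1. Put

$$
\gamma=2^{-dr-2},\qquad\lambda=\big(4r\,2^{dr}n^{d+1}\big)^{-1},\qquad\eta=\gamma\lambda^d,\qquad\epsilon_i=\tfrac12-\eta .
$$

A row is specified by a partition of $[n]$ into blocks $1,\dots,r$ of size $d$. Let $g(j)$ be the block of column $j$. Its coefficient equals $1-(2d)^{-g(j)}$ with probability $\lambda2^{-g(j)}$, and is 0 otherwise.

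The demand is 0 with probability $1/2$. For each $g\in[r]$, it is $t_g=d(1-(2d)^{-g})$ with probability $\gamma2^{dg}$; these probabilities sum to at most $1/2$. Otherwise the demand is $n+1$, which cannot be met. Then

$$
q(S)=\tfrac12-\eta\,\Gamma(S),\qquad\Gamma(S):=\lambda^{-d}\sum_g2^{dg}\,\mathbb P[Y_S\ge t_g].
$$

Every block has $\Gamma\ge1$ and so is feasible. Therefore $(1/r,\dots,1/r)$ lies in the convex hull of every row, and $\nu_{LP}\le n/r$. On the other hand, $\Gamma(S)\le1/2$ implies $q(S)\ge\epsilon+\eta/2>(1+\eta)\epsilon$.

We bound $\Gamma(S)$ according to the number of nonzero coefficients in $S$. Fewer than $d$ cannot reach any $t_g$. More than $d$ are nonzero with probability at most $(n\lambda)^{d+1}$, which contributes at most $1/4$. Exactly $d$ can reach $t_g$ only if all of them lie in blocks numbered at least $g$. Hence $\Gamma(S)\le1/4+\Gamma'(S)$, where

$$
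\Gamma'(S)=\sum_g\ \sum_{T\subseteq S,\,|T|=d}\ \prod_{j\in T}\mathbf 1[g(j)\ge g]\,2^{g-g(j)} .
$$

Choose the partition uniformly at random. Any $d$ given columns fall in prescribed blocks with probability at most $(d/(n-d))^d\le(2/r)^d$. So for $|S|\le n/100$,

$$
\mathbb E\Gamma'(S)\le r\Big(\frac{e|S|}d\Big)^d\Big(\frac4r\Big)^d=\Big(\frac{8e|S|}n\Big)^d\le\frac1{16}.
$$

Such a set satisfies $q(S)\le(1+\eta)\epsilon$ with probability at most $1/4$.

Choose the $n$ rows independently. Since $2^n4^{-n}<1$, there is a choice for which every $\eta$-feasible set has more than $n/100$ columns. The gap is then at least $r/100$. Finally, $\ln(1/\eta)=\Theta(d^2r)$, $\ln\ln(1/\eta)=\Theta(d)$ and $\ln\Delta=O(d)$. ∎

### B.8. Proof of Theorem 6

We use the standard minimization form of label cover (see Kortsarz, 2001). Take an instance from Lemma A.3 with edge set $E$ and $\sigma\ge2$. For each vertex $u$ and each label, create a column of cost $\deg(u)/(2|E|)$. A set of columns *covers* an edge if it contains an allowed pair for that edge.

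If the formula is satisfiable, a set of cost 1 covers all edges. Conversely, suppose a set of cost $\rho$ covers all edges and contains $\ell_u$ labels of vertex $u$. Choose one of these labels uniformly at each vertex. Edge $uv$ is satisfied with probability at least

$$
\frac1{\ell_u\ell_v}\ge\Big(\frac{\ell_u+\ell_v}2\Big)^{-2}.
$$

The average of $(\ell_u+\ell_v)/2$ over the edges is $\rho$. By Jensen's inequality, the expected satisfied fraction is at least $\rho^{-2}$. So an unsatisfiable formula forces $\rho\ge2^{c_0k/2}$.

Below, we express the covering of an edge by a single row of polynomial size. The resulting instance has $I\le N^{O(k)}$. Take $k=\lceil(\log N)^C\rceil$ with $(C+1)(1-\kappa)<C$. Then $(\log I)^{1-\kappa}=o(k)$, so the assumed algorithm would decide 3SAT in randomized quasi-polynomial time.

*(a)* Number the $p=2\sigma$ columns at the ends of the edge as $1,\dots,p$. All other columns have coefficient zero in this row. Following the Sidon-set construction of Erdős and Turán (1941), put

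$$
v_j=6p^3+j+2pj^2\in(6p^3,9p^3].
$$

Sums of two of these values exceed every single value and are smaller than every sum of three. For $j\ne j'$, the sum $v_j+v_{j'}$ determines $j+j'<2p$ by reduction modulo $2p$. It then determines $j^2+j'^2$, and hence the pair. Let $D$ be the set of sums of allowed pairs. A subset has its sum in $D$ only if it is an allowed pair.

Put $\delta=1/(p^22^{p+1})$ and $H=18p^3+1$. Coefficient $j$ equals $v_j$ with probability $\delta^{v_j}$, and is 0 otherwise. The demand is 0 with probability $1/2$, and is $t\in D$ with probability $\delta^{H-t}$. Otherwise it is $9p^4+1$, which cannot be met. Set $\epsilon=\frac12-\delta^H$. Then $S$ satisfies the row exactly when

$$
\sum_{t\in D}\delta^{-t}\,\mathbb P[Y_S\ge t]\ge1 .
$$

If $S$ covers the edge, one term is at least 1. If it does not, no subset of the edge's columns in $S$ has its sum in $D$. A union bound over these subsets gives $\mathbb P[Y_S\ge t]\le2^p\delta^{t+1}$ for each $t\in D$. The left side is then at most $p^22^p\delta=1/2$. So the row holds exactly when $S$ covers the edge.

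*(b)* List the allowed pairs of the edge as $1,\dots,r$, where $r=\sigma^2$, repeating pairs if necessary. Add two columns of cost zero; we may assume that they are selected. Let $Z_1$ and $Z_2$ be independent and uniform on $[r]$. Define the coefficients of the row as follows:

- if $Z_1+Z_2>r+1$, all are 1;
- if $Z_1+Z_2<r+1$, all are 0;
- if $Z_1+Z_2=r+1$, exactly the two columns of pair number $Z_1$ are 1.

Each coefficient is a nondecreasing function of $(Z_1,Z_2)$. Let the demand be 2. If $S$ contains $h$ of the listed pairs, then

$$
q(S)=\frac{r(r+1)/2-h}{r^2}.
$$

Set $\epsilon=(r(r+1)/2-1)/r^2\in[1/2,1)$. A set that covers the edge satisfies the row. A set that does not has $q(S)=\epsilon+r^{-2}$. The input lists all $r^2$ factor values, so $I\ge r^2$ and $\epsilon+r^{-2}>(1+1/I)\epsilon$. Hence every $(1/I)$-feasible set covers all edges. ∎
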